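# Ergodic Backward Products Under Weight Errors and Delays: Two Sharp Robustness Thresholds for Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much the weights and the timing of a consensus algorithm can be perturbed without changing the ergodicity of its backward products. No connectivity, balance or symmetry is assumed. For $n\ge3$ agents and a nonincreasing tolerance $\epsilon_t$, entrywise relative errors of size $\epsilon_t$ preserve ergodicity for every sequence of stochastic matrices if and only if $\epsilon_t=O((\log t)^{2-n})$. For matrices degenerating to the identity, $t$ is replaced by the accumulated step size. For a nonincreasing, nonsummable bound $\delta_t$ on the step sizes, bounded delays preserve ergodicity on every network of $n\ge3$ agents if and only if $\sum\delta_t^3<\infty$. An exact series test also covers unbounded delays subject to a monotone bound. The earlier equivalence theorems required summable weight errors, or bounded delays with square summable steps. We apply the results to mean square consensus with local clocks and growing delays.**

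***Index Terms*—Backward product, consensus, delay, ergodicity, relative perturbation, stochastic approximation.**

## I. Introduction

Stochastic approximation is a standard way to reach consensus over noisy links [1]–[3]. In its simplest form the algorithm is

$$X_{t+1}=A_tX_t+a_tW_t,\qquad A_t=I+a_tB_t, \tag{1}$$

where $B_t$ describes the current network, $a_t$ is a decreasing step size and $W_t$ is noise. Huang [1, Th. 3] proved that, for square summable noise independent of the network, mean square consensus is equivalent to ergodicity of the backward products $A_{t-1}\cdots A_s$.

An implementation never uses the nominal matrices exactly. Local clocks drift, weights are rounded, and measurements arrive late. Which of these imperfections can change ergodicity?

Much is known when the network has structure. Delays are tolerated under uniform joint connectivity or suitable reciprocity [1], [4], [5], and their effect on the rate has been estimated for fixed graphs [6]. Growing connectivity intervals have been treated for balanced graphs [7]. These works verify a sufficient condition for convergence. An *equivalence theorem* asserts instead that the nominal and perturbed systems succeed or fail together, whatever the network.

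The available equivalence theorems rest on summability. Ergodicity is unchanged if $\sum_t\|A'_t-A_t\|<\infty$; see [8]. For steps of size $\delta_t$ and relative errors $\epsilon_t$, this asks for $\sum\delta_t\epsilon_t<\infty$. Kakutani's method [9], [10] improves the condition to $\sum\delta_t\epsilon_t^2<\infty$. For delays, [1, Th. 6] gives equivalence when the delays are bounded and $\sum\delta_t^2<\infty$, again by producing a summable error. Some restriction is unavoidable.

*Example:* Agent 3 is a leader with state 0. In round $k$, agent 2 copies the leader. It then averages with agent 1 in about $L_k$ equal steps, until a fraction $e^{-L_k}$ of the copied value remains. Finally agent 1 copies agent 2. The round multiplies the state of agent 1 by $1-e^{-L_k}$. Consensus holds for $L_k=\log k$ and fails for $L_k=\log k+2\log\log k$. Thus relative errors tending to zero can destroy consensus. ♢

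The errors in this example are far from summable. We show that, for three agents, the example is close to the worst case. For $n$ agents the exact tolerance is $(\log t)^{2-n}$. In particular, relative errors $O(t^{-c})$ are harmless for every $c>0$ and every finite network. We also show that the critical step size exponent for bounded delays is $1/3$.

The first result adapts ideas from the *coin problem* in complexity theory. Brody and Verbin [11] and Steinberger [12] studied the smallest bias that a branching program of width $n$ can detect in $T$ coin tosses, which has order $(\log T)^{2-n}$; see also [13]. We borrow their reduction of the width by random restrictions. Our matching example is a version of the alternating amplification in [11], [14]. The consensus problem requires further steps, since entries may be arbitrarily small, the horizon is infinite, and the critical case needs a relative estimate. We obtain one for determinants. For a single stochastic matrix, the related entrywise perturbation theory is due to O'Cinneide [15].

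The second result applies Kakutani's method to products over long blocks. Its main step shows that delays move such a product by only a second order amount in squared Hellinger distance.

We contribute the following:

- We find the exact monotone tolerance for relative weight errors, both for ergodicity and for each level of the limiting rank.
- Under monotone bounds on the steps and on the step size accumulated during a delay, we find the exact condition for delays never to affect consensus. When it fails, delays can destroy consensus among three agents and create it among four.
- We reduce mean square consensus of an algorithm with local clocks and polynomially growing delays, within these tolerances, to ergodicity of its ideal model.

Section II collects preliminaries. Sections III and IV treat weight errors and delays, Section V treats noise, and Section VI concludes. The longer proofs are in the appendices.

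Matrix inequalities and $|M|$ are understood entrywise, and $\|M\|$ is the largest entry of $|M|$. A stochastic matrix is nonnegative with unit row sums and may be rectangular. The letters $C,C_1$ denote positive constants, and $C$ may change between occurrences. Outside Section V they depend only on $n$.

## II. Backward Products and Their Limiting Rank

### A. Step Bounds

Throughout, $\{\delta_t,t\ge0\}$ satisfies

$$0<\delta_t\le1,\qquad \sum_t\delta_t=\infty .$$

Put $\sigma_t=3+\sum_{r=0}^t\delta_r$ and $\sigma_{-1}=3$. Let $\mathcal S_n(\delta)$ be the class of sequences of $n\times n$ stochastic matrices with $A_t(i,i)\ge1-\delta_t$ for all $i,t$. If $\delta_t\equiv1$, this class contains *all* sequences of stochastic matrices. If $\delta_t\to0$, its members are degenerating in the sense of [1].

Write $\Phi_{t,s}=A_{t-1}\cdots A_s$ and $\Phi_{s,s}=I$. The sequence is *ergodic* if, for every $s$, $\Phi_{t,s}$ converges as $t\to\infty$ to a matrix with identical rows. It suffices that the differences of the rows tend to zero [16, Th. 4.17].

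We often read a product from left to right as the transition matrix of a random *walker*. The walker therefore moves backward in time.

### B. Limiting Rank

For a stochastic matrix $M$ and $2\le k\le n$, let

$$\Delta_k(M)=\max_{L,R}\det(LMR),$$

where $L$ and $R$ range over the $k\times n$ and $n\times k$ stochastic matrices. The function $\Delta_k$ is continuous with values in $[0,1]$. It does not increase when $M$ is multiplied on either side by a stochastic matrix. For $k=2$ it is the Dobrushin coefficient.

Moreover, $\Delta_k(M)>0$ exactly when $\operatorname{rank}M\ge k$. For the nontrivial direction, let $L$ select $k$ independent rows. Choose $k-1$ columns of $LM$ that form a basis together with the vector of ones, and let $R$ keep these columns and add up the others.

By monotonicity in $t$, all limit points of $\{\Phi_{t,s},t\ge s\}$ have the same rank $r_s$. This rank is nondecreasing in $s$.

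*Definition 1:* The *limiting rank* of $\{A_t\}$ is $r(A)=\lim_s r_s$. ♢

Ergodicity means $r(A)=1$. In general $r(A)$ counts the independent opinions that can survive; compare [17]. The next fact is a form of the classical tail structure of finite chains [18].

*Proposition 2:* The limit $\lim_{s\to\infty}\lim_{t\to\infty}\Delta_k(\Phi_{t,s})$ equals 1 if $k\le r(A)$ and 0 otherwise.

*Proof:* The second case is immediate. Let $k\le r(A)$. Choose $t_m\to\infty$ such that $\Phi_{t_m,s}\to\Psi_s$ for every $s$ and $\Psi_{t_m}\to J$. From $\Psi_{t_m}\Phi_{t_m,s}=\Psi_s$ we get $J\Psi_s=\Psi_s$, and then $J^2=J$.

The double limit is positive and equals $\Delta_k(J)$. Hence the idempotent stochastic matrix $J$ has at least $k$ disjoint closed classes. Let $L$ select one state in each of $k$ classes, and let $R$ send these classes to the corresponding columns. Then $LJR=I$. □

### C. Short Products

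Both main results use the following estimate.

*Lemma 3:* Let $Q_1,\dots,Q_m$ be $n\times n$ stochastic matrices with $Q_l(i,i)\ge1-\eta_l$, where $0\le\eta_l\le1/2$ and $\sum\eta_l\le2$. Obtain $N_l$ from $Q_l$ by replacing each diagonal entry by $\eta_l$. For $S\subset\{1,\dots,m\}$, let $N_S$ be the product of the $N_l$, $l\in S$, in increasing order. Then

$$\sum_S|S|\,N_S\le C\,Q_1\cdots Q_m. \tag{2}$$

*Proof:* The left side is at most $(I+2N_1)\cdots(I+2N_m)$. The $(i,j)$ entry of this product is a sum over sequences of moves leading from $i$ to $j$, with at most one move per step. A move $a\to b$ at step $l$ has weight $2N_l(a,b)$, and $a=b$ is allowed.

Erasing loops leaves a self-avoiding sequence of at most $n-1$ moves, which is empty if $i=j$. The original sequence is determined by this one and by the set of erased moves. All possible sets of erased moves have total weight at most $\prod_l(1+4n\eta_l)\le e^{8n}$.

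The entry is thus at most $2^ne^{8n}\Sigma$, where $\Sigma$ is the sum over self-avoiding sequences of the products of their entries $N_l(a,b)$. Each such sequence also contributes to $(Q_1\cdots Q_m)(i,j)$, with holding probabilities whose product is at least $\prod_l(1-\eta_l)\ge1/16$. □

## III. Relative Errors in the Weights

Two sequences $\{A_t\},\{A'_t\}\in\mathcal S_n(\delta)$ are called *$(\epsilon_t)$-close* if

$$|A'_t(i,j)-A_t(i,j)|\le\epsilon_t\min\{A_t(i,j),A'_t(i,j)\}\quad\text{for all }t,i,j. \tag{3}$$

If all diagonal entries are at least $1/2$, then (3) for $i\ne j$ implies (3) for $i=j$. Let $\Phi'_{t,s}$ denote the products of $\{A'_t\}$.

*Theorem 4:* Let $2\le k\le n$. Suppose that $\{A_t\},\{A'_t\}\in\mathcal S_n(\delta)$ are $(\epsilon_t)$-close, where $\epsilon_t\le K(\log\sigma_t)^{k-n}$. Then, for all $t\ge s\ge0$,

$$1-\Delta_k(\Phi'_{t,s})\le e^{CK}\left[1-\Delta_k(\Phi_{t,s})+\frac1{\sigma_{s-1}}\right]. \tag{4}$$

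Consequently $r(A)\ge k$ if and only if $r(A')\ge k$. If the hypothesis holds with $k=2$, then $r(A)=r(A')$ and

$$\sup_{t\ge s\ge0}\|\Phi'_{t,s}-\Phi_{t,s}\|\le CK. \tag{5}$$

*Proof:* See Appendix A. □

No larger monotone tolerance is possible.

*Theorem 5:* Let $2\le k<n$. Let $\{\epsilon_t\}$ be nonincreasing with $\limsup_t\epsilon_t(\log\sigma_t)^{n-k}=\infty$. Then there are $(\epsilon_t)$-close sequences in $\mathcal S_n(\delta)$ with $r(A)\ge k$ and $r(A')=k-1$.

*Proof:* See Appendix B. □

Taking $k=2$ gives the first threshold.

*Corollary 6:* Let $n\ge3$, and let $\{\epsilon_t\}$ be nonnegative and nonincreasing. Every $(\epsilon_t)$-close pair in $\mathcal S_n(\delta)$ consists of two ergodic or two nonergodic sequences if and only if

$$\epsilon_t=O\big((\log\sigma_t)^{2-n}\big).$$

□

*Remark:* For arbitrary stochastic matrices, and for $\delta_t=(t+1)^{-\gamma}$ with $0<\gamma<1$, the tolerance is $(\log t)^{2-n}$. For $\delta_t=1/(t+1)$ it is $(\log\log t)^{2-n}$. The constant $K$ need not be small. When it is small, (5) keeps the two trajectories close for all time, even if neither converges. ♢

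## IV. Delays

### A. The Model

Consider

$$x^i_{t+1}=x^i_t+\sum_{j=1}^n\sum_{d=0}^tc_t(i,j,d)\,(x^j_{t-d}-x^i_t), \tag{6}$$

where $c_t\ge0$ and $\sum_{j,d}c_t(i,j,d)\le\delta_t$. Terms with $j=i$ are allowed. Removing the delays gives the sequence $\{M_t\}\in\mathcal S_n(\delta)$ with $M_t(i,j)=\sum_dc_t(i,j,d)$ for $j\ne i$.

We measure a delay by the step size accumulated while it lasts. Let $\{\rho_t\}$ be nonincreasing with $\rho_t\ge\delta_t$.

*Definition 7:* System (6) is *$(\rho_t)$-admissible* if

$$c_t(i,j,d)>0\quad\Longrightarrow\quad\delta_{t-d}+\dots+\delta_t\le\rho_t. \tag{7}$$

It is *ergodic* if, for every starting time $s$ and every history $X_0,\dots,X_s$, all states converge to a common limit. ♢

For bounded delays, this is ergodicity of the augmented matrices used in [1].

### B. The Equivalence Theorem and Its Converse

In this section $\Phi_{t,s}=M_{t-1}\cdots M_s$. Let $\Phi^D_{t,s}$ be the stochastic matrix for which $X_t=\Phi^D_{t,s}X_s$ when (6) starts at time $s$ from the constant history $X_0=\dots=X_s$.

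*Theorem 8:* Every $(\rho_t)$-admissible system satisfies

$$\sup_{t\ge s}\|\Phi^D_{t,s}-\Phi_{t,s}\|\le C\Big(\rho_s^2+\sum_{r\ge s}\delta_r\rho_r^2\Big)^{1/2}. \tag{8}$$

If $\sum_t\delta_t\rho_t^2<\infty$, then (6) is ergodic if and only if $\{M_t\}$ is ergodic.

*Proof:* See Appendix C. □

*Theorem 9:* Suppose also that $\{\delta_t\}$ is nonincreasing and that $\rho_t\ge\delta_{t-1}+\delta_t$ for $t\ge1$, so that unit delays are admissible. Let $\sum_t\delta_t\rho_t^2=\infty$.

i) For each $n\ge3$ there is an admissible nonergodic system whose sequence $\{M_t\}$ is ergodic.

ii) For each $n\ge4$ there is an admissible ergodic system whose sequence $\{M_t\}$ is not ergodic.

*Proof:* See Appendix D. □

Call a class of delays *harmless* if every system (6) with delays in that class is ergodic exactly when its sequence $\{M_t\}$ is.

*Corollary 10:* Let $n\ge3$.

i) Let $\{\delta_t\}$ be nonincreasing and let $d^*\ge1$ be an integer. Delays bounded by $d^*$ are harmless if and only if $\sum_t\delta_t^3<\infty$.

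ii) Let $\delta_t=(t+1)^{-\gamma}$ and $0\le\beta<\gamma\le1$. Delays bounded by $(t+1)^\beta$ are harmless if and only if $3\gamma-2\beta>1$.

*Proof:* For i), take $\rho_t=\delta_{t-d^*}+\dots+\delta_t$, with $\delta_r=\delta_0$ for $r<0$. Then (7) means $d\le d^*$, and

$$\delta_t^3\le\delta_t\rho_t^2\le(d^*+1)^2\delta_{t-d^*}^3.$$

For sufficiency in ii), let $\rho_t$ be a large multiple of $(t+1)^{\beta-\gamma}$. For necessity take $\rho_t=\max\{\delta_{t-1}+\delta_t,(t+1)^{\beta-\gamma}\}$, for which (7) forces $d\le(t+1)^\beta$. □

*Remark:* The argument of [1, Th. 6], applied to growing delays, needs $\sum\delta_t\rho_t<\infty$. For power laws this is $2\gamma-\beta>1$. As $\gamma$ decreases to $1/2$, it allows almost no growth of the delays, whereas Corollary 10 still allows growth of order $t^{1/4}$. ♢

## V. Mean Square Consensus

Let $n\ge3$ and consider, for $t\ge t_0$,

$$x^i_{t+1}=x^i_t+a^i_t\sum_{j\ne i}b_{ij}(t)\big(x^j_{t-d^{ij}_t}+w^{ij}_t-x^i_t\big). \tag{9}$$

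The steps, the weights $b_{ij}(t)\in[0,\bar b]$ and the delays $0\le d^{ij}_t\le t$ are deterministic. The noise vectors are independent over time, with zero mean and bounded second moments. Let $B_t$ have off-diagonal entries $b_{ij}(t)$ and zero row sums.

Fix $\gamma\in(1/2,1]$. Put $\lambda_t=\log t$ if $\gamma<1$, and $\lambda_t=\log\log t$ if $\gamma=1$.

*Theorem 11:* Suppose that, for constants $g_i>0$ and $0\le\beta<(3\gamma-1)/2$,

$$a^i_t=g_it^{-\gamma}\big(1+O(\lambda_t^{2-n})\big),\qquad d^{ij}_t=O(t^\beta).$$

Let $t_0$ be sufficiently large. Then (9) reaches mean square consensus from every starting time $s\ge t_0$ and every deterministic history if and only if the sequence

$$I+t^{-\gamma}\operatorname{Diag}(g_1,\dots,g_n)B_t,\qquad t\ge t_0, \tag{10}$$

is ergodic.

*Proof:* Choose $t_0$ so that the steps are positive and the self-weights in (9) and (10) are at least $1/2$. Set all link weights to zero before $t_0$.

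Take $\delta_t=\min\{1,C(t+1)^{-\gamma}\}$, so that $\log\sigma_t$ has order $\lambda_t$. By Theorem 4, (10) is ergodic exactly when the undelayed weight matrices of (9) are. By Theorem 8 with $\rho_t=C_1(t+1)^{\beta-\gamma}$, this holds exactly when the noiseless version of (9) is ergodic.

The noise is handled as in [1, Th. 3]. Let $\xi_r$ be the noise vector added at step $r$, so that $\sum_r\mathbb E\,\xi_r^T\xi_r<\infty$. The coefficients of the entries of $\xi_r$ in any later state are nonnegative and sum to at most one. Hence the noise from steps $r\ge u$ contributes variance at most $\sum_{r\ge u}\mathbb E\,\xi_r^T\xi_r$ to each state, uniformly in time.

The remaining part of the state is, from time $u$ on, a noiseless solution with square integrable history. Under ergodicity it reaches consensus in mean square. Letting $u\to\infty$ proves sufficiency. Necessity follows by taking expectations in (9). □

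*Remark:* The theorem covers the asynchronous rule $a^i_t=(\theta^i_t)^{-\gamma}$ of [1] whenever the local counters satisfy $\theta^i_t=p_it(1+O(\lambda_t^{2-n}))$ with $p_i>0$. The connectivity intervals may be unbounded. ♢

## VI. Concluding Remarks

For a fixed number of agents, ergodicity is much more stable than summability arguments indicate. Under monotone bounds, the exact limits are a power of a logarithm for relative weight errors and the series $\sum\delta_t\rho_t^2$ for delays.

Our constants grow quickly with $n$, and their best dependence on $n$ remains open. The thresholds are worst case statements over all networks. It would be useful to find their analogues for restricted classes, such as networks whose links are always bidirectional.

## Appendix A
## Proof of Theorem 4

A *direction of size $\epsilon$* at a stochastic matrix $Q$ is a matrix $E$ with zero row sums and $|E|\le\epsilon Q$. If $V$ and $U$ are stochastic, then $VEU$ is a direction of size $\epsilon$ at $VQU$. In particular, sizes add when a product is differentiated.

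For square $Q$, let

$$\kappa(Q)=\min_\pi\max_i\,[1-Q(i,\pi(i))],$$

where $\pi$ ranges over permutations. A *sample* of $Q$ is a random 0–1 stochastic matrix $F$ with independent rows and $\mathbb EF=Q$. We write $\partial$ for the derivative at $z=0$.

*Lemma A.1:* Let $Q$ and $Q_l$ be $n\times n$ stochastic matrices, and let $F$ be a sample of $Q$.

i) $\mathbb E\det(VFU)=\det(VQU)$ for all $k\times n$ matrices $V$ and $n\times k$ matrices $U$.

ii) $F$ has a zero column with probability at least $\kappa(Q)/n^2$.

iii) If $E$ has size $\epsilon$ at $Q$, then $|\partial\det(Q+zE)|\le n\epsilon(1-|\det Q|)$.

iv) If $\sum_l\kappa(Q_l)\le2$ and each $E_l$ has size $\epsilon$ at $Q_l$, then $\partial\prod_l(Q_l+zE_l)$ has size $C\epsilon$ at $\prod_lQ_l$.

*Proof:* i) By the Cauchy–Binet formula, the determinant is a linear combination of minors of $F$. Each minor is multilinear in its rows.

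ii) Let $\pi(i)$ locate a largest entry of row $i$, so that $Q(i,\pi(i))\ge1/n$. If $\pi$ is not injective, two rows of $F$ coincide with probability at least $1/n^2$. Otherwise some row $i$ selects a column $j\ne\pi(i)$ with probability at least $\kappa(Q)$. Given $j$, row $\pi^{-1}(j)$ selects it too with probability at least $1/n$. Two equal rows force a zero column.

iii) Identify 0–1 stochastic matrices with maps. By multilinearity,

$$1\pm\det(Q+zE)=\sum_F(1\pm\det F)\prod_i(Q+zE)(i,F(i)).$$

The coefficients $1\pm\det F$ are nonnegative. The derivative is therefore at most $n\epsilon(1\pm\det Q)$ in absolute value, for both signs.

iv) At most three factors have $\kappa>1/2$. Since sizes add, it suffices to treat a run of factors with $\eta_l=\kappa(Q_l)\le1/2$. After relabeling the states between successive factors, we may assume $Q_l(i,i)\ge1-\eta_l$. In the notation of Lemma 3, $Q_l\le I+N_l$. Also $|E_l|\le\epsilon N_l$, because $E_l$ has zero row sums. The derivative is bounded by $\epsilon\sum_S|S|N_S$, and (2) applies. □

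*Lemma A.2:* Let $2\le k\le n$ and $u\ge3$. Let $Q_1,\dots,Q_m$ be $n\times n$ stochastic matrices, and put $u_j=u+\sum_{l\le j}\kappa(Q_l)$. Let $E_j$ have size $(\log u_j)^{k-n}$ at $Q_j$. For stochastic $L$ and $R$ of dimensions $k\times n$ and $n\times k$, set

$$G(z)=L(Q_m+zE_m)\cdots(Q_1+zE_1)R.$$

Then

$$|\partial\det G|\le C\,[1-\det G(0)+1/u]. \tag{A.1}$$

If $k=2$, then also $\|\partial G\|\le C$.

*Proof:* We fix $k$ and use induction on $n$.

Step 1) (The case $n=k$) Put $d_j=|\det Q_j|$. By Lemma A.1-iii),

$$|\partial\det G|\le k\sum_j(1-d_j)\prod_{l<j}d_l=k\Big(1-\prod_jd_j\Big)\le k\,[1-\det G(0)].$$

Suppose $k=2$. Row $i$ of $E_j$ has the form $(e,-e)$, where $|e|\le\min_{i'}Q_j(i,i')\le1-d_j$. The two entries in a column of $Q_{j-1}\cdots Q_1R$ differ by at most $\prod_{l<j}d_l$. The same telescoping sum gives $\|\partial G\|\le1$.

Step 2) (Blocks) Let $n>k$. Divide $1,\dots,m$ into consecutive blocks, closing a block as soon as its sum of $\kappa(Q_j)$ reaches one. Number the blocks $1,\dots,B$. Every block has sum at most two, and all but possibly the last have sum at least one.

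Let $\hat Q_b$ be the product over block $b$ and $\hat E_b$ its derivative. In this block $u_j\ge u+b-1$. By Lemma A.1-iv),

$$\hat E_b\text{ has size }C(\log(u+b))^{k-n}\text{ at }\hat Q_b. \tag{A.2}$$

Write $\partial\det G=\sum_bD_b$, where $D_b$ is the derivative obtained by perturbing block $b$ only.

Step 3) (Random restriction) Let $g_b$ be the least power of two that is at least $1+2n^2\log(u+b)$. Choose $Z$ uniformly modulo $g_B$, and call block $b$ *live* if $b\equiv Z\pmod{g_b}$. This event has probability $1/g_b$. Since $g_b$ divides $g_{b'}$ for $b<b'$, the $g_b-1$ blocks following a live block $b$ are not live.

Given $Z$, replace every factor outside the live blocks by an independent sample. Let $\tilde G$ and $\tilde D_b$ be the resulting versions of $G(0)$ and $D_b$. Applying Lemma A.1-i) to one factor at a time gives

$$\mathbb E\det\tilde G=\det G(0),\qquad\partial\det G=\mathbb E\sum_{b\text{ live}}g_b\tilde D_b. \tag{A.3}$$

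Call a live block $b$ *good* if $b+g_b>B$, or if some sample in blocks $b+1,\dots,b+g_b-1$ has a zero column. By Lemma A.1-ii), a live block fails to be good with conditional probability at most

$$e^{-(g_b-1)/n^2}\le(u+b)^{-2}.$$

Also $|\tilde D_b|\le C$, by (A.2) and Lemma A.1-iii) in dimension $k$. The live blocks that are not good therefore contribute at most $C\sum_b(u+b)^{-2}\le C/u$ to (A.3).

Step 4) (Reduction of the dimension) Fix the outcome, and let $b_1<\dots<b_p$ be the good blocks. If there are none, their contribution is zero.

Between two successive good blocks lies a stochastic matrix with a zero column. It is a product of stochastic matrices of dimensions $n\times(n-1)$ and $(n-1)\times n$. Since $k\le n-1$, the matrices $L$ and $R$ also have stochastic factorizations through $n-1$ states. Cutting the product at these places yields

$$\tilde G=L'Q'_p\cdots Q'_1R',\qquad Q'_l=V_l\hat Q_{b_l}U_l,$$

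where all matrices are stochastic and each $Q'_l$ is $(n-1)\times(n-1)$.

The sum $\sum_lg_{b_l}\tilde D_{b_l}$ is the derivative of the determinant of this product in the directions $E'_l=g_{b_l}V_l\hat E_{b_l}U_l$. By (A.2), $E'_l$ has size $C(\log(u+b_l))^{k-(n-1)}$. Furthermore,

$$u+\sum_{j\le l}\kappa(Q'_j)\le u+l\le u+b_l .$$

The induction hypothesis thus applies to the directions $E'_l/C$, and gives

$$\Big|\sum_lg_{b_l}\tilde D_{b_l}\Big|\le C\,[1-\det\tilde G+1/u].$$

Taking expectations and using (A.3) proves (A.1).

For the last assertion, repeat Steps 2)–4) with an entry of $G$ in place of its determinant. The identities (A.3) then hold by linearity, and the induction hypothesis bounds the sum over good blocks by $C$. □

*Proof of Theorem 4:* For $z\in[0,1]$ let $A^z_r=(1-z)A_r+zA'_r$, with products $\Phi^z_{t,s}$. Then $\kappa(A^z_r)\le\delta_r$, and $A'_r-A_r$ has size $\epsilon_r$ at $A^z_r$.

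Choose $L,R$ attaining $\Delta_k(\Phi_{t,s})$, and put $f(z)=1-\det(L\Phi^z_{t,s}R)$. Lemma A.2 with $u=\sigma_{s-1}$ gives $|f'|\le CK(f+1/u)$. Integration proves (4).

Since $\sigma_s\to\infty$, Proposition 2 shows that $r(A)\ge k$ implies $r(A')\ge k$. The converse holds by symmetry. The hypothesis for $k=2$ implies the hypothesis for every $k$, so in that case $r(A)=r(A')$. Finally, (5) follows by integrating the last assertion of Lemma A.2. □

## Appendix B
## Proof of Theorem 5

Put $m=n-k\ge1$. Leave $k-2$ nodes isolated and label the others $0,1,\dots,m+1$.

The *move* $[a\to b;\theta]$ is the stochastic matrix that sends a walker at $a$ to $b$ with probability $1-e^{-\theta}$ and otherwise leaves it in place. Parameters add when such moves are repeated. Write $[a\to b]$ when $\theta=\infty$.

Step 1) (Amplification) Fix $\ell\ge2$ and $0<\epsilon\le1/2$. Define

$$W_1=[0\to1]\,[1\to0;\ell],$$

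$$W_{j+1}=\big(W_j\,[j\to j+1]\big)^{N_j}\,[0\to1]\,[j+1\to0]\,[1\to j+1],\qquad1\le j<m.$$

The product $W_j$ fixes all nodes above $j$. It takes a walker from 0 to $j$ with some probability $e^{-\ell_j}$, and otherwise returns it to 0. By induction,

$$\ell_1=\ell,\qquad\ell_{j+1}=N_j\psi(\ell_j),\qquad\psi(x)=-\log(1-e^{-x}).$$

Choose $N_j=\lceil\ell/\psi(\ell_j)\rceil$. Then $\ell\le\ell_j\le\ell+1$ and $N_j\le1+\ell e^{\ell+1}$.

For the perturbed products, replace $\ell$ in $W_1$ by $(1\pm\epsilon)\ell$ and keep the same $N_j$. Denote the resulting exponents by $\ell'_j$. Since $\psi$ is decreasing, the differences $\ell'_j-\ell_j$ alternate in sign.

The series $\psi(x)=\sum_{q\ge1}e^{-qx}/q$ shows that $\psi(x+y)\le e^{-y}\psi(x)$ for $y\ge0$. Hence $y_j=|\ell'_j-\ell_j|$ satisfies

$$y_1=\epsilon\ell,\qquad y_{j+1}\ge\ell(1-e^{-y_j})\ge\frac\ell2\min\{y_j,1\}.$$

With the appropriate initial sign, we obtain

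$$\ell'_m\le\ell_m-2y,\qquad2y:=\min\{\epsilon(\ell/2)^m,\ell/2\}.$$

Now set $N=\lceil e^{\ell_m-y}\rceil$ and

$$W=[1\to0]\cdots[m\to0]\,\big(W_m\,[m\to m+1]\big)^N.$$

Node $m+1$ is absorbing. In the nominal product, a walker from 0 returns to 0 with probability at least $1-Ne^{-\ell_m}\ge1-2e^{-y}$. In the perturbed product, a walker from any of $0,\dots,m$ is absorbed with probability at least $1-\exp(-Ne^{-\ell'_m})\ge1-e^{-1}$.

Step 2) (Realization with small steps) The product $W$ has at most $e^{C\ell}$ moves. Replace every infinite parameter by $(C+1)\ell$. This changes the probabilities above by at most $e^{-\ell}$.

Starting at a time $T$ and proceeding backward, split each move into factors $[a\to b;\theta_t]$. Take $\theta_t=\delta_t/2$, except that the last parameter of a move may be smaller. A move with parameter $\theta$ occupies times whose $\delta_t$ sum to at most $2\theta+1$. For the whole product this sum is at most $e^{C_1\ell}$. Choose

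$$\ell=\frac{\log\sigma_T}{2C_1},\qquad\epsilon=\frac12\min\{\epsilon_T,1\}.$$

The sum is then at most $\sqrt{\sigma_T}$. For large $T$ the product fits in an interval ending at $T$, whose left endpoint tends to infinity with $T$.

The perturbation multiplies some parameters $\theta_t$ by $1\pm\epsilon$. Both versions have diagonal entries at least $1-\delta_t$. Corresponding entries differ by a factor of at most $1+2\epsilon\le1+\epsilon_t$, so (3) holds.

Step 3) (Conclusion) By hypothesis, $y\to\infty$ along some sequence of times $T$. Pass to a subsequence for which the intervals are disjoint and the numbers $2e^{-y}+e^{-\ell}$ are summable. Use the identity matrix at all other times.

Each perturbed interval absorbs the walker with probability at least $1/3$, so $r(A')=k-1$. Across any number of sufficiently late nominal intervals, a walker from 0 returns to 0 with probability at least $1/2$. The leader $m+1$ and the $k-2$ isolated nodes are absorbing. Hence $r(A)\ge k$. □

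## Appendix C
## Proof of Theorem 8

Associate a *delayed walker* with (6). From $(i,t+1)$ it jumps to $(j,t-d)$ with probability $c_t(i,j,d)$, and otherwise goes to $(i,t)$. After such a jump we regard it as sitting at $j$ and *skipping* steps $t-1,\dots,t-d$. At each step $t$ that it does not skip, its position changes according to $M_t$.

Started from $(i,t)$, its position at time $s$ has law $\Phi^D_{t,s}(i,\cdot)$. The *mass* of a set of steps is the sum of their $\delta_r$. For probability vectors, write

$$H(\mu,\nu)=\sum_j\big(\sqrt{\mu_j}-\sqrt{\nu_j}\big)^2.$$

*Lemma C.1:* Suppose that $[s,t)$ has mass at most two and that $\rho:=\rho_s\le1/2$. Then, for every $i$,

$$H\big(\Phi^D_{t,s}(i,\cdot),\Phi_{t,s}(i,\cdot)\big)\le C\rho^2.$$

*Proof:* Number the steps $1,\dots,m$ in the walker's order. Let $Q_l$ be their undelayed matrices and $\eta_l\le\rho$ their step bounds. Define $N_l$ as in Lemma 3. Fix $i,j$, and put

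$$p=\Phi_{t,s}(i,j),\qquad p'=\Phi^D_{t,s}(i,j),\qquad h_l=Q_{l+1}\cdots Q_me_j,$$

where $e_j$ is the $j$th unit vector.

Let $Y_l$ be the delayed walker's position after step $l$. Let $\alpha_l(b)$ be the probability that it jumps to $b$ at step $l$, and put $\beta_l=N_lh_l$. Then $\alpha_l(b)\le\eta_l$ and $\beta_l(b)\le2\eta_l$.

The increment $h_l(Y_l)-h_{l-1}(Y_{l-1})$ has conditional mean zero unless step $l$ is skipped. If the step is skipped at $b$, the increment is $((I-Q_l)h_l)(b)$, whose absolute value is at most $\beta_l(b)$. Write $q\sim l$ when $q<l$ and $\eta_q+\dots+\eta_l\le\rho$. By (7),

$$|p'-p|\le\sum_b\sum_{q\sim l}\alpha_q(b)\beta_l(b). \tag{C.1}$$

We compare these sums with the unrestricted sums $T_b=\sum_{q<l}\alpha_q(b)\beta_l(b)$. As a row vector,

$$\alpha_q\le e_i^T(I+N_1)\cdots(I+N_{q-1})N_q.$$

Also $h_l\le(I+N_{l+1})\cdots(I+N_m)e_j$. On expansion, each $N_S$ occurs once for every pair of consecutive elements of $S$. Lemma 3 therefore gives

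$$\sum_bT_b\le Cp. \tag{C.2}$$

Fix $b$. Let window $v$ consist of the steps $l$ with $v\rho\le\eta_1+\dots+\eta_l<(v+1)\rho$. Each window has mass at most $2\rho$. Let $a_v$ be the sum of $\alpha_l(b)$ over window $v$, and $a'_v$ the sum of $\beta_l(b)$ over windows $v$ and $v+1$. Then $a_v\le2\rho$ and $a'_v\le8\rho$. With $U=\sum_v\min\{a_v,a'_v\}$,

$$\sum_{q\sim l}\alpha_q(b)\beta_l(b)\le\sum_va_va'_v\le8\rho U.$$

On the other hand,

$$U^2\le2\rho U+2\sum_{v<v'}a_va'_{v'}\le2\rho U+4T_b,$$

so $U\le2\rho+2\sqrt{T_b}$. Together with (C.1) and (C.2), this gives

$$|p'-p|\le C\rho(\rho+\sqrt p).$$

If $p\le\rho^2$, use $(\sqrt{p'}-\sqrt p)^2\le|p'-p|$. Otherwise use $(\sqrt{p'}-\sqrt p)^2\le|p'-p|^2/p$. In both cases the bound is $C\rho^2$. Summing over $j$ finishes the proof. □

The next lemma is a discrete form of a standard Hellinger estimate [10, Ch. V].

*Lemma C.2:* Let $Y_0=i,Y_1,\dots,Y_N$ be adapted to a filtration $\{\mathcal F_l\}$, and let $\mu_l$ be the conditional law of $Y_l$ given $\mathcal F_{l-1}$. Let $K_1,\dots,K_N$ be stochastic matrices. Put $\nu_l=K_l(Y_{l-1},\cdot)$ and $\eta=\sum_l\mathbb EH(\mu_l,\nu_l)$. Then, for every set $S$ of nodes,

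$$|\mathbb P(Y_N\in S)-(K_1\cdots K_N)(i,S)|\le5\sqrt\eta.$$

*Proof:* We may assume $\eta\le1$. Put $Z_l=\prod_{q\le l}(\nu_q(Y_q)/\mu_q(Y_q))^{1/2}$. Then $Z_l^2$ is a supermartingale and

$$\mathbb E[Z_l\mid\mathcal F_{l-1}]=Z_{l-1}\big(1-H(\mu_l,\nu_l)/2\big).$$

Let $\zeta$ be the first $l$ with $Z_l>2$, or $N$ if there is none. Then $\mathbb EZ_\zeta\ge1-\eta$ and $\mathbb EZ_\zeta^2\le1$. Hence $\mathbb E(Z_\zeta-1)^2\le2\eta$ and $\mathbb P(\zeta<N)\le2\eta$.

Successive conditioning gives $\mathbb E[Z_N^2;Y_N\in S]\le(K_1\cdots K_N)(i,S)$. Therefore

$$\mathbb P(Y_N\in S)-(K_1\cdots K_N)(i,S)\le\mathbb E(1-Z_N^2)^+\le2\eta+2\sqrt{2\eta}\le5\sqrt\eta.$$

The complement of $S$ gives the other inequality. □

*Proof of Theorem 8:* For (8) we may assume $\rho_s\le1/2$. Choose $s=t_0<\dots<t_N=t$ so that every block $[t_{l-1},t_l)$ has mass at most two, and all but possibly the last have mass at least one. Observe the walker at the block boundaries, with its entire past as the filtration.

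Consider block $l$ and put $\rho=\rho_{t_{l-1}}$. If the walker enters it with no steps left to skip, Lemma C.1 bounds the corresponding term $H$ by $C\rho^2$.

Otherwise it must skip initial steps of mass at most $\rho$. A walker that is free to move makes no jump during those steps with probability at least $1-\rho$. The exit laws of the two walkers thus differ by at most $2\rho$ in $\ell^1$ norm, and hence by at most $2\rho$ in $H$. The triangle inequality for $\sqrt H$ bounds the term by $C\rho$.

This second case requires a jump at a step $r\ge t_l$ with $\delta_{t_l}+\dots+\delta_r\le\rho$. Its probability is at most $\rho$. So block $l$ contributes at most $C\rho_{t_{l-1}}^2$ to $\eta$ in Lemma C.2. By monotonicity,

$$\sum_l\rho_{t_{l-1}}^2\le\rho_s^2+\sum_{r\ge s}\delta_r\rho_r^2,$$

and (8) follows.

Now let $\sum\delta_t\rho_t^2<\infty$. Then $\rho_s\to0$, and the right side of (8) tends to zero. If (6) is ergodic, then $\Delta_2(\Phi^D_{t,s})\to0$ as $t\to\infty$ for every $s$. By (8) and Proposition 2, $\{M_t\}$ is ergodic.

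Conversely, let $\{M_t\}$ be ergodic, and start (6) at $s_0$ from any history. All states stay in a fixed interval of some length $\omega$, and $\|X_{r+1}-X_r\|\le\omega\delta_r$ for $r\ge s_0$.

If a step $t\ge s$ reads a value from a time $r<s$, then $[r,s)$ has mass at most $\rho_s$. For large $s$ this forces $r\ge s_0$ and $\|X_r-X_s\|\le\omega\rho_s$. Thus $\|X_t-\Phi^D_{t,s}X_s\|\le\omega\rho_s$ for all $t\ge s$. By (8),

$$\lim_{s\to\infty}\sup_{t\ge s}\|X_t-\Phi_{t,s}X_s\|=0.$$

For each $s$, the vector $\Phi_{t,s}X_s$ converges to a consensus vector. Hence so does $X_t$. □

## Appendix D
## Proof of Theorem 9

We describe the weights through the walker. A jump $a\to b$ means that node $a$ listens to node $b$. All unspecified weights are zero.

Step 1) (Gates) Divide time into blocks $[t_m,t_{m+1})$ of mass between one and two. Put $v_m=\min\{1,\rho_{t_{m+1}}\}$. This sequence is nonincreasing, and the hypothesis gives $\sum v_m^2=\infty$.

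For $m\ge1$ we choose adjacent intervals $J_m<I_m$, each of mass at least $v_m/4$:

- If $\delta_{t_m}\ge v_m/4$, take $J_m=\{t_m-1\}$ and $I_m=\{t_m\}$.
- Otherwise all later steps are smaller than $v_m/4$. Starting at $t_m$, take two consecutive intervals with masses in $[v_m/4,v_m/2]$.

Both intervals lie within blocks $m-1$ and $m$. We call the pair *gate $m$*.

During $I_m$ allow the jump $1\to2$, and during $J_m$ allow the jump $2\to3$. Scale the weights so that each jump has total probability $p_m=v_m/8$ over its interval. This is possible because $1-e^{-v_m/4}\ge v_m/8$.

In the delayed system, node 1 reads throughout $I_m$ the value that node 2 had at time $\min J_m$. These delays satisfy (7) in both cases. An undelayed walker entering the gate at node 1 reaches node 3 with probability $p_m^2$. A delayed walker entering at node 1 cannot reach node 3 in that gate, since its jump makes it skip $J_m$.

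Step 2) (Stages) For $L=3,4,\dots$ build consecutive stages as follows. Stage $L$ uses the gates in a sufficiently late finite arithmetic progression with difference $L$, chosen so that

$$L\le\sum p_m^2\le L+1.$$

Such progressions exist because $p_m$ is nonincreasing and $\sum p_m^2=\infty$.

At all other steps of the stage, allow the undelayed jump $2\to1$ with weight $\delta_t$. The intervals between gates have mass at least $L-2$. Include intervals of at least this mass at both ends of the stage. A walker remains at node 2 throughout one such interval with probability at most $\theta=e^{2-L}<1/2$.

An undelayed walker that has not yet reached node 3 enters the next gate at node 1 with conditional probability at least $1/2$. It therefore ends the stage at node 3 with probability at least

$$1-\prod_m(1-p_m^2/2)\ge1-e^{-L/2}. \tag{D.1}$$

A delayed walker starting at node 1 can reach node 3 in gate $m$ only if it enters that gate at node 2. The gates it has already met have $p_{m'}\le p_m$. So it enters at node 2 with probability at most $p_m\sum_{l\ge1}\theta^l\le2\theta p_m$. Its total probability of reaching node 3 is at most $2\theta(L+1)$. Allowing for the two end intervals, a delayed walker starting at node 1 or 2 ends the stage at node 1 with probability at least

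$$1-(2L+4)e^{2-L}. \tag{D.2}$$

The failure bounds in (D.1) and (D.2) are summable in $L$. No delay crosses a stage boundary.

Step 3) (Part i) Let any additional nodes listen to node 3 with weight $\delta_t$. By (D.1), every undelayed walker is absorbed at node 3 with probability tending to one as its starting time grows. Hence $\{M_t\}$ is ergodic.

By (D.2), a delayed walker from node 1 returns to node 1 across any number of sufficiently late stages with probability at least $1/2$. A walker at node 3 stays there. Hence (6) is not ergodic.

Step 4) (Part ii) Add an absorbing node 4, and let any further nodes listen to it with weight $\delta_t$. In the walker's order, follow stage $L$ by two intervals of mass at least $L$. Allow the jump $1\to4$ in the first and the jump $3\to1$ in the second, both undelayed and with weight $\delta_t$.

An undelayed walker from node 1 now goes to node 3 and back to node 1, except with a probability summable in $L$. Since node 4 is absorbing, $\{M_t\}$ is not ergodic.

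A delayed walker from node 1 or 2 is absorbed at node 4 within one extended stage, with probability tending to one as $L\to\infty$. From node 3 the same holds within two extended stages. Hence (6) is ergodic. □
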